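\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,stmaryrd,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\floatname{algorithm}{Protocol}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Trunc}{\mathsf{Trunc}}
\newcommand{\Mask}{\mathsf{Mask}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\round}{\lceil}{\rfloor}
\DeclarePairedDelimiter{\share}{\llbracket}{\rrbracket}
\DeclarePairedDelimiter{\rep}{\langle}{\rangle}
\allowdisplaybreaks

\begin{document}
\title{Perfectly Private Client-Aided Two-Party Computation of Linear Dynamic Controllers With Order-Independent Online Cost}
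\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a protocol by which a client outsources a linear time-invariant controller with $p$ inputs and $m$ outputs to two semi-honest, non-colluding servers.
The closed loop is assumed stable, with a public bound $\Lambda$ on its gains, initial state, and disturbance.
The control input stays within $\epsilon$ of the nominal one at all times, and the distribution of a server's view over the whole infinite run does not depend on the plant, controller, initial state, or disturbance.
Each time step takes at most $32m+20p$ words of communication and $O(m(m+p))$ client operations, including all correlated randomness, on words of $O(\log((m+p)\Lambda/\epsilon))$ bits.
For a given $\Lambda$, these costs are independent of the controller order.
In the protocol of Teranishi and Tanaka they grow with the order, and privacy deteriorates with the running time.
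As $\epsilon\to0$, our communication is optimal up to an absolute constant among always-accurate protocols whose client stores $o(\log^2(1/\epsilon))$ bits.
The price is a one-time setup and server storage that grow polynomially with $\Lambda$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} feedback loop that is closed through a remote server exposes its signals and its control law to the operator of that server.
Encrypted control removes this exposure by cryptographic means~\cite{Kogiso,Survey}.
Dynamic controllers are a difficult case, because every fixed-point update lengthens the representation of the state.
Single-server schemes based on homomorphic encryption commonly handle this by having the client re-encrypt each control input and send it back~\cite{Kim,IOH,Lee,Hong}.

Secret sharing between several servers is an alternative that needs no hardness assumption~\cite{Darup,Schlor}.
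Teranishi and Tanaka~\cite{TT} used it to run any stabilizing linear controller with fixed-point coefficients on two servers, without re-encryption.
Their main theorem states that the control input then remains within any prescribed $\epsilon$ of the nominal input for all time.

Two limitations remain.
The first is cost.
For a controller of order $n$ with $p$ inputs and $m$ outputs, the client in~\cite{TT} prepares $(n+m)(n+p)$ multiplication triples per step, which is as much work as evaluating the controller itself.
A normal form lowers the count to $O((n+m)p)$.
To free the client from the dependence on $n$ over an infinite horizon, \cite{TT} turns to an additional dealer or to pseudorandom correlation functions~\cite{PCF}, and even then the traffic between the servers grows with $n$.
A recent protocol of Teranishi~\cite{T26} has a client of cost $O(m+p)$, but it treats static gains and rests on a lattice assumption.
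The second limitation is that each truncation in~\cite{TT} leaks a little information.
The leakage is negligible over a polynomial number of steps, but not over the infinite horizon on which accuracy is guaranteed (Proposition~\ref{prop:leak}).

This paper removes both limitations in the same model of two semi-honest, non-colluding servers.
For stable closed loops whose gains and exogenous data obey a public bound $\Lambda$, we prove the following.

\begin{itemize}
\item
The accuracy guarantee of~\cite{TT} can be met with \emph{perfect privacy over the infinite horizon}, at most $32m+20p$ words of communication per step on all links together, and $O(m(m+p))$ client operations per step (Theorem~\ref{thm:main}).
The word length is logarithmic in $m+p$, $\Lambda$, and $1/\epsilon$, and involves neither $n$ nor a security parameter.
Real coefficients and bounded disturbances are allowed.

\item
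Any always-accurate protocol whose client stores $o(\log^2(1/\epsilon))$ bits needs $(\frac12-o(1))\max\{m,p\}\log_2(1/\epsilon)$ bits per step as $\epsilon\to0$, already for $\Lambda=3$ (Theorem~\ref{thm:lower}).
Our protocol belongs to this class and matches the bound up to an absolute constant.

\item
Variants of the protocol reduce the client's work to $O((m+p)^{1+\nu})$ for any fixed $\nu>0$ at the expense of storage, make the rounding deterministic at the expense of rounds, and give exponentially decaying error when there is no disturbance.
\end{itemize}

The main idea is to separate the feedback recursion from the secure multiplications.
The controller is written as a convolution with a fixed secret kernel, and all products of two secrets are moved to a convolution of that kernel with random masks.
Unlike measurements, masks are available ahead of time.
The servers can therefore process them in long blocks, using a stream of small triples from a client that no longer knows the controller.

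Several ingredients are known.
Input--output representations of encrypted controllers appear in~\cite{IOH,Lee}, and the finite-window observer form is that of Hong \emph{et al.}~\cite{Hong}, all with re-encryption.
Matrix triples come from~\cite{Beaver,SecureML}.
Masked evaluation of inner products, with preprocessing that grows with their length, is used in~\cite{ABY2}.
Shared polynomials are multiplied by evaluation and interpolation in~\cite{MF}, and convolution triples are generated with homomorphic encryption in~\cite{Conv}.
Our truncation is a prime-field form of the wrap-around correction in~\cite{DEK,Escudero}.
What we add is the streaming construction in which neither the traffic nor the client's work or memory, counted in words, depends on the window length, a dimension-free bound on the conditioning of that window, and the lower bound.

The protocol has a price.
Its one-time setup and the storage of the servers are proportional to the window length, and can exceed those of~\cite{TT} for a slow loop of low order.

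Section~\ref{sec:problem} fixes the model.
Section~\ref{sec:window} derives the window representation, and Section~\ref{sec:sharing} recalls arithmetic on shares.
Section~\ref{sec:main} contains the protocol and the main theorem.
Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:variants} the variants, and Section~\ref{sec:examples} some concrete figures.
Proofs are collected in the Appendix.

\emph{Notation:}
The Euclidean norm and its induced matrix norm are written $\norm{\cdot}$, and the maximum norm of a vector is $\norm{\cdot}_\infty$.
Rounding $\round{x}=\floor{x+1/2}$ acts entrywise.
For an odd prime $q$, $\Z_q$ is the field of residues modulo $q$, and integers are reduced implicitly when used in it.
The representatives of $a\in\Z_q$ in $(-q/2,q/2)$ and in $[0,q)$ are $\rep{a}_0$ and $\rep{a}_1$.
A \emph{word} is an element of $\Z_q$.
An \emph{operation} is an arithmetic operation on words or their representatives, or the drawing of a uniform word.
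Throughout, $d\coloneqq m+p$.

\section{Problem Setting}
\label{sec:problem}

The nominal loop consists of the plant
\begin{equation}
\begin{aligned}
x_p(t+1)&=A_px_p(t)+B_pu(t)+w(t),\\
y(t)&=C_px_p(t),
\end{aligned}
\label{eq:plant}
\end{equation}
and the controller
\begin{equation}
\begin{aligned}
x(t+1)&=Ax(t)+By(t),\quad x(0)=x_0,\\
u(t)&=Cx(t)+Dy(t).
\end{aligned}
\label{eq:controller}
\end{equation}
Here $x_p(t),w(t)\in\R^{n_p}$, $x(t)\in\R^n$, $u(t)\in\R^m$, and $y(t)\in\R^p$, and all matrices are real.
The stacked state $\chi=[x_p^\top\ x^\top]^\top$ obeys
\[
\chi(t+1)=\Phi\chi(t)+\begin{bmatrix}w(t)\\0\end{bmatrix},\quad u(t)=\Upsilon\chi(t),
\]
where
\[
\Phi\coloneqq\begin{bmatrix}A_p+B_pDC_p&B_pC\\BC_p&A\end{bmatrix},\quad
\Upsilon\coloneqq\begin{bmatrix}DC_p&C\end{bmatrix}.
\]
Let $\sigma\coloneqq\sum_{t\ge0}\norm{\Phi^t}$.
An \emph{instance} consists of the plant, the controller, $\chi(0)$, and the sequence $w$.

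\begin{assumption}
\label{asm:bound}
The numbers $\sigma$, $\norm{B_p}$, $\norm{C_p}$, $\norm{B}$, $\norm{C}$, $\norm{D}$, $\norm{\chi(0)}$, and $\sup_t\norm{w(t)}$ are at most a public number $\Lambda\ge2$.
\end{assumption}

Every Schur stable loop with a bounded disturbance satisfies this for some $\Lambda$.
In particular, it covers the setting of~\cite{TT}, where $w=0$ and the public modulus is also chosen from bounds on the loop.
The plant and the controller may each be unstable, and their orders are unrestricted.

The client owns the sensor and the actuator, and communicates with two parties $P_1$ and $P_2$.
After a one-time offline phase, it sends only shares of the current measurement and of data-independent randomness.
Thus it neither decrypts the controller state nor re-encrypts the input.

\begin{assumption}
\label{asm:adversary}
Both parties follow the protocol, and they do not pool their information.
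All channels are private.
No limit is placed on the computing power of a party.
\end{assumption}

Let $\hat x_p$, $\hat y$, and $\hat u$ be the signals of \eqref{eq:plant} when the protocol supplies its input, with the same initial state and disturbance as in the nominal loop.
For a given $\epsilon\in(0,1]$, we require
\begin{equation}
\norm{u(t)-\hat u(t)}\le\epsilon\quad\text{for all }t\ge0.
\label{eq:error}
\end{equation}
The \emph{view} of a party consists of its random coins and of all messages it receives, offline and at all times $t\ge0$.

\begin{definition}
\label{def:privacy}
A protocol is \emph{perfectly private} if, for given $(m,p,\Lambda,\epsilon)$, the view of each party has the same distribution for all instances satisfying Assumption~\ref{asm:bound}.
\end{definition}

This definition hides even the order $n$.
The protocol of~\cite{TT} does not satisfy it, even approximately.

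\begin{proposition}
\label{prop:leak}
Let $w=0$, $x_0=0$, and
\begin{equation}
\begin{aligned}
(A_p,B_p,C_p)&=(\tfrac32,1,1),\\
(A,B,C,D)&=(-\tfrac32,\tfrac32,-\tfrac32,0).
\end{aligned}
\label{eq:example}
\end{equation}
Run \cite[Protocol~3]{TT} from $x_p(0)=0$ and from $x_p(0)=\sqrt2$, with any common parameters satisfying \cite[Lemma~2]{TT} in both cases.
The two infinite views of $P_1$ have statistical distance one.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:leak}.
\end{proof}

This is not a practical attack for a large security parameter $\lambda$.
It shows that no fixed $\lambda$ gives a guarantee uniform in the running time.

\section{Dynamic Controllers Over Finite Windows}
\label{sec:window}

For $L\in\R^{n\times m}$, put $F\coloneqq A-LC$ and $G\coloneqq B-LD$.
Consider the observer form of \eqref{eq:controller} driven by the actual signals,
\begin{equation}
\hat x(t+1)=F\hat x(t)+G\hat y(t)+L\hat u(t),\quad\hat x(0)=x_0.
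\label{eq:observer}
\end{equation}
This state is used only in the analysis.
Let $z(t)\coloneqq[\hat y(t)^\top\ \hat u(t-1)^\top]^\top\in\R^d$, with the convention that all signals vanish at negative times.
Solving \eqref{eq:observer} gives
\begin{equation}
C\hat x(t)+D\hat y(t)=g(t)+\sum_{j\ge0}H_jz(t-j),
\label{eq:convolution}
\end{equation}
where $g(t)\coloneqq CF^tx_0$ and
\[
H_0\coloneqq[D\ \ CL],\qquad H_j\coloneqq[CF^{j-1}G\ \ CF^jL]\quad(j\ge1).
\]

If $F$ is Schur stable, the sum can be cut off after $N$ terms~\cite{Hong}.
For our purpose, the choice of $L$ matters.
A deadbeat gain can produce coefficients exponentially large in $n$, which would bring the order back through the word length.
The next lemma shows that closed-loop stability alone supplies a gain with dimension-free bounds.

\begin{lemma}
\label{lem:gain}
Under Assumption~\ref{asm:bound}, there is a gain $L$ with $\norm{L}\le\Lambda^2$ and $\norm{F^t}\le\Lambda^2\theta^t$ for all $t\ge0$, where $\theta\coloneqq\exp(-1/(2\Lambda^4))$.
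One may take the steady-state Kalman predictor gain of $(A,C)$ for unit noise covariances.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

Given a window length $N\ge2$ and a number $\ell$ of fractional bits, we encode
\begin{equation}
\bar H_j\coloneqq\round{2^\ell H_j},\quad\bar g(j)\coloneqq\round{2^{2\ell}g(j)}\quad(0\le j<N),
\label{eq:encode}
\end{equation}
and set $\bar g(t)\coloneqq0$ for $t\ge N$.
Measurements are encoded as $\bar y(t)\coloneqq\round{2^\ell\hat y(t)}$.
The parties will evaluate
\begin{equation}
v(t)=\bar g(t)+\sum_{j=0}^{N-1}\bar H_j\bar z(t-j),\quad
\bar z(t)\coloneqq\begin{bmatrix}\bar y(t)\\\bar u(t-1)\end{bmatrix},
\label{eq:recursion}
\end{equation}
over $\Z_q$, where $\bar u(t)$ is $v(t)$ with $\ell$ bits truncated.
A direct evaluation would consume $Nmd$ multiplication triples per step, so this representation by itself only trades $n$ for $N$.
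The saving comes from Section~\ref{sec:mask}.

\section{Secret Sharing and Matrix Triples}
\label{sec:sharing}

A sharing of $a\in\Z_q$ is a pair $\share{a}=(\share{a}_1,\share{a}_2)$ with sum $a$, whose $i$th component is held by $P_i$.
Arrays are shared entrywise.
The client \emph{deals} $a$ by drawing $\share{a}_1$ uniformly, setting $\share{a}_2=a-\share{a}_1$, and sending each component to its owner.
The parties \emph{open} $a$ by exchanging their components.
They can apply an affine map with public coefficients without communication: both apply the linear part, and $P_1$ adds the constant.

To multiply shared matrices $Y\in\Z_q^{m\times d}$ and $R\in\Z_q^{d\times J}$, the client deals a \emph{matrix triple} $(U,V,W)$, where $U\in\Z_q^{m\times d}$ and $V\in\Z_q^{d\times J}$ are independent and uniform and $W=UV$~\cite{Beaver,SecureML}.
The parties open $U'=Y-U$ and $V'=R-V$ and compute
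\begin{equation}
\share{YR}=U'V'+U'\share{V}+\share{U}V'+\share{W}.
\label{eq:beaver}
\end{equation}
This is correct because $YR=(U'+U)(V'+V)$.

\section{Two-Party Computation With Order-Independent Cost}
\label{sec:main}

We describe the truncation first, then the generation of masks, and finally the controller protocol that combines them.

\subsection{Truncation Protocol}

The leakage in Proposition~\ref{prop:leak} arises because the truncation mask is confined to an interval in order to prevent wrap-around.
Protocol~\ref{pro:trunc} uses a mask that is uniform on all of $\Z_q$.
As in~\cite{DEK,Escudero}, one spare bit is enough to undo the wrap-around.
The opened value indicates in which of two systems of representatives no wrap-around has occurred, and the client prepares a quotient for each system.

\begin{algorithm}[t]
\caption{Truncation ($\Trunc$)}
\label{pro:trunc}
\begin{algorithmic}[1]
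\Require $\share{v}$ with $v\in\Z_q$
\State Client: Draw $\rho\in\Z_q$ uniformly. Deal $\rho$ and $\rho_\iota\coloneqq\floor{\rep{\rho}_\iota/2^\ell}$ for $\iota=0,1$.
\State Parties: Open $c=v+\rho$.
\State Parties: Set $\iota=0$ if $|\rep{c}_0|<q/4$, and $\iota=1$ otherwise.
\State Parties: Output $\floor{\rep{c}_\iota/2^\ell}-\share{\rho_\iota}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:trunc}
If $v$ is an integer with $|v|<q/4$, then for every $\rho$ Protocol~\ref{pro:trunc} outputs a sharing of an integer $\bar u$ with $|\bar u-v/2^\ell|<1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:trunc}.
\end{proof}

\subsection{Mask Generation Protocol}
\label{sec:mask}

Suppose that the parties hold sharings of independent uniform vectors $r(t)\in\Z_q^d$, $t\ge0$, and of
\begin{equation}
s(t)\coloneqq\sum_{j=0}^{N-1}\bar H_jr(t-j).
\label{eq:s}
\end{equation}
If they open $e(t)\coloneqq\bar z(t)-r(t)$ at each step, then \eqref{eq:recursion} becomes the local computation
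\begin{equation}
\share{v(t)}=\share{\bar g(t)}+\sum_{j=0}^{N-1}\share{\bar H_j}e(t-j)+\share{s(t)}.
\label{eq:online}
\end{equation}
The difficulty is to produce $\share{s(t)}$ forever.
A client that dealt $s(t)$ would have to store the kernel and run the filter itself.

We use instead the fact that \eqref{eq:s} contains no feedback.
Define the polynomials
\[
\bar H(X)\coloneqq\sum_{j=0}^{N-1}\bar H_jX^j,\quad
r_b(X)\coloneqq\sum_{j=0}^{N-1}r(bN+j)X^j,
\]
and $s_b(X)\coloneqq\bar H(X)r_b(X)$ for $b\ge0$, with $s_{-1}\coloneqq0$.
The product $s_b$ accounts for $N$ time steps and is determined by $2N$ evaluations.
This leaves two matrix--vector products per step.
Moreover, the matrix $\bar H(\zeta)$ at a point $\zeta$ is the same for all $b$, so a single matrix triple serves $J$ consecutive blocks.

Fix $J\ge m$, and call the times $kNJ\le t<(k+1)NJ$ \emph{epoch} $k$.
Protocol~\ref{pro:mask} prepares the masks of one epoch.
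It is run during the preceding epoch, which is divided into $N$ periods of $J$ steps.
Each period handles two points $\zeta$.
In the $j$th step of a period, and for each of the two points, the client deals the $j$th columns of $V$ and $W$ and, if $j\le m$, the $j$th row of $U$.
The parties then open the corresponding column of $V'$ and row of $U'$.

\begin{algorithm}[t]
\caption{Mask generation for epoch $k$ ($\Mask_k$)}
\label{pro:mask}
\begin{algorithmic}[1]
\Require $\share{\bar H(X)}$ and $\share{s_{kJ-1}(X)}$
\State Each $P_i$: Draw $\share{r(t)}_i\in\Z_q^d$ uniformly for all $t$ in epoch $k$.
\For{$\zeta=1,\dots,2N$}
\State Parties: Locally compute $\share{R_\zeta}$, where
\Statex \hspace{3em}$R_\zeta\coloneqq[r_{kJ}(\zeta)\ \cdots\ r_{kJ+J-1}(\zeta)]$.
\State Client: Deal a fresh matrix triple $(U,V,W)$.
\State Parties: Compute $\share{\bar H(\zeta)R_\zeta}$ by \eqref{eq:beaver}.
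\EndFor
\State Parties: Interpolate $\share{s_b(X)}$ for $kJ\le b<(k+1)J$.
\State Parties: For these $b$ and $0\le j<N$, obtain $\share{s(bN+j)}$ by adding the coefficient of $X^j$ in $\share{s_b}$ to that of $X^{N+j}$ in $\share{s_{b-1}}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:mask}
If $q>2N$, then Protocol~\ref{pro:mask} produces sharings of $r(t)$ and $s(t)$ satisfying \eqref{eq:s} for all $t$ in epoch $k$.
In each time step, the client sends at most $4d+2m$ words to each party, and each party sends at most $4d$ words to the other.
The client needs $O(md)$ operations per step and stores $O(md)$ words and a counter modulo $J$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:mask}.
\end{proof}

\subsection{Controller Computation Protocol}

Protocol~\ref{pro:controller} puts these parts together.
The client may erase the controller after the offline phase.
Truncation is applied to each entry of $v(t)$ with an independent mask, and we write $\rho(t)$ and $c(t)$ for the vectors of masks and opened values.

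\begin{algorithm}[t]
\caption{Two-party controller computation}
\label{pro:controller}
\begin{algorithmic}[1]
\Require Controller \eqref{eq:controller}, gain $L$, and public $N,J,\ell,q$
\Statex $\triangleright$ Offline
\State Client: Deal $\bar H_j$ and $\bar g(j)$ of \eqref{eq:encode} for $0\le j<N$.
\State Parties: Locally compute $\share{\bar H(\zeta)}$, $\zeta=1,\dots,2N$, and set $\share{\bar u(-1)}=(0,0)$.
\State All: Run $\Mask_0$.
\Statex $\triangleright$ Online
\For{$t=0,1,2,\dots$}
\State Client: Deal $\bar y(t)$.
\State Parties: Open $e(t)=\bar z(t)-r(t)$.
\State Parties: Compute \eqref{eq:online}. Send $\share{v(t)}$ to the client.
\State Client: Apply $\hat u(t)=2^{-2\ell}\rep{v(t)}_0$.
\State All: $\share{\bar u(t)}\gets\Trunc(\share{v(t)})$.
\State All, in parallel with lines 5--9: Perform the next step of $\Mask_{k+1}$, where $k$ is the current epoch.
\EndFor
\end{algorithmic}
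\end{algorithm}

We first give conditions for accuracy with an arbitrary stabilizing gain $L$.
Let $E\coloneqq[B_p^\top\ L^\top]^\top$, and let $K$, $M$, and $h$ be any numbers such that
\begin{equation}
\begin{aligned}
K&\ge1+(\norm{\Upsilon}+\norm{C_p})\norm{E}\sigma,\\
M&\ge2+\textstyle\sup_t\norm{y(t)}+\sup_t\norm{u(t)},\\
h&\ge\textstyle\sum_{j\ge0}\norm{H_j}.
\end{aligned}
\label{eq:constants}
\end{equation}

\begin{lemma}
\label{lem:accuracy}
Suppose that Assumption~\ref{asm:bound} holds, $F$ is Schur stable, and $q$ is prime.
If
\begin{align}
M\sum_{j\ge N}\norm{H_j}+\sup_{t\ge N}\norm{g(t)}&\le\frac{\epsilon}{2K},\label{eq:condN}\\
2^{-\ell}d(NM+h)&\le\frac{\epsilon}{2K},\label{eq:condl}\\
2^{2\ell+2}M&<q,\label{eq:condq}
\end{align}
then Protocol~\ref{pro:controller} satisfies \eqref{eq:error} for every outcome of the random coins.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:accuracy}.
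\end{proof}

With the gain of Lemma~\ref{lem:gain}, these conditions can be met by parameters that depend only on public data.
Set
\begin{equation}
\begin{aligned}
N&=1+\ceil{2\Lambda^4\ln(\Lambda^{31}/\epsilon)},\\
\ell&=\ceil{\log_2(\Lambda^{25}dN/\epsilon)},\\
q&\in(2^{2\ell+2}\Lambda^7,\ 2^{2\ell+3}\Lambda^7]\quad\text{prime}.
\end{aligned}
\label{eq:parameters}
\end{equation}
Such a prime exists by Bertrand's postulate.
We have not tried to minimize the exponents of $\Lambda$.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{asm:bound} and~\ref{asm:adversary} hold, and let $\epsilon\in(0,1]$.
With $L$ from Lemma~\ref{lem:gain}, $J=m$, and the parameters \eqref{eq:parameters}, Protocol~\ref{pro:controller} has the following properties.
\begin{enumerate}
\item[(i)] It satisfies \eqref{eq:error} for every outcome of the random coins.
\item[(ii)] It is perfectly private.
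\item[(iii)] Every time step uses two rounds between the parties and at most $32m+20p$ words on all links together.
The number of bits in a word is
\[
2\log_2(1/\epsilon)+O\bigl(\log(\Lambda d)+\log\log(4/\epsilon)\bigr).
\]
\item[(iv)] Online, the client performs $O(md)$ operations per step and stores $O(md)$ words.
\item[(v)] Each party performs $O(md\log^3N)$ operations per step in the amortized sense and stores $O(Nmd)$ words.
The offline phase transmits $O(Nmd)$ words.
\end{enumerate}
All implied constants are absolute.
In particular, they do not depend on $n$ or $n_p$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The order enters only the offline computation of $L$, $H_j$, and $g(j)$.
If $\Lambda$ grows with $n$ along a family of loops, the per-step communication and the client are affected only through the term $\log\Lambda$ in the word length.

\begin{remark}
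The privacy proof uses only that $N$, $J$, $\ell$, and $q>2N$ are fixed in advance.
Sharper public bounds may therefore be inserted into Lemma~\ref{lem:accuracy} in place of \eqref{eq:parameters}.
For example, if $(A,C)$ is observable and $n$ is public, a deadbeat gain satisfies \eqref{eq:condN} with $N=n+1$ for every $\epsilon$.
\end{remark}

\begin{remark}
\label{rem:rounding}
In Protocol~\ref{pro:trunc}, as in~\cite{TT}, the direction of rounding is determined by $v$ and the opened value.
A party's view, although independent of the instance, can thus be correlated with the rounding errors that actually occur.
This feature of probabilistic truncation was pointed out in~\cite{Li}.
Corollary~\ref{cor:exact} eliminates it.
\end{remark}

\subsection{Comparison to Previous Works}

Table~\ref{tab:comparison} lists the online costs of the two-server schemes closest to ours, based on the counts reported by their authors.
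Compared with the unconditional protocols of~\cite{TT}, Theorem~\ref{thm:main} removes $n$ from every column and strengthens privacy, with the same number of rounds between the servers.
It also removes the additive $\lambda$ from the word length in \cite[Lemma~2]{TT}, although the logarithm of the conditioning enters our word length with a larger coefficient.
The computational schemes have a cheaper client when $m$ is large.
Corollary~\ref{cor:fast} nearly closes this gap without a hardness assumption.

\begin{table*}[t]
\centering
\caption{Online cost per step. The lattice dimension of \cite{T26} is denoted by $N_{\mathrm{LWE}}$.}
\label{tab:comparison}
\begin{tabular}{lccccc}
\toprule
Scheme&Controller&Privacy&Client operations&Client--server words&Server--server words\\
\midrule
\cite{TT}, basic&dynamic&statistical, finite run&$O((n+m)(n+p))$&$O((n+m)(n+p))$&$O((n+m)(n+p))$\\
\cite{TT}, normal form&dynamic&statistical, finite run&$O((n+m)p)$&$O((n+m)p)$&$O((n+m)p)$\\
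The same, with \cite{PCF}&dynamic&computational&$O(m+p)$&$O(m+p)$&$O((n+m)p)$\\
\cite{T26}&static&computational&$O(m+p)$&$O(m+p)$&$O(N_{\mathrm{LWE}})$\\
Theorem~\ref{thm:main}&dynamic&perfect, infinite run&$O(m(m+p))$&$O(m+p)$&$O(m+p)$\\
Corollary~\ref{cor:fast}&dynamic&perfect, infinite run&$O((m+p)^{1+\nu})$&$O(m+p)$&$O(m+p)$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Optimality of the Communication Complexity}
\label{sec:lower}

A client with enough memory can run the controller alone, so a lower bound must restrict its storage.
In this section, a protocol need not be private and need not have the form described in Section~\ref{sec:problem}.
We impose only the following rules.
\begin{itemize}
\item The offline phase may depend on everything in the instance except $w$.
Only the client has access to the plant.
\item The online program of the client depends only on $(m,p,\Lambda,\epsilon)$.
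The client enters each step with at most $S$ bits of memory, including whatever it keeps from the offline phase.
The time index and random coins are free.
\item In each step, the client exchanges at most $\beta$ bits in total with the servers, in any number of rounds.
Bits are counted as usual in communication complexity~\cite{KN}, so the transcript determines who speaks next.
\end{itemize}

\begin{theorem}
\label{thm:lower}
Let $\Lambda\ge3$.
Suppose that such a protocol satisfies \eqref{eq:error} with probability one for every instance obeying Assumption~\ref{asm:bound}.
Then
\begin{equation}
(k+1)\beta+S\ge k\max\{m,p\}\log_2Q
\label{eq:lower}
\end{equation}
for all integers $k\ge1$ and $Q\ge2$ with $2^{k+1}Q^2p\sqrt{mk}\,\epsilon<1$.
In particular, if $m$ and $p$ are fixed and $S=o(\log^2(1/\epsilon))$ as $\epsilon\to0$, then
\[
\beta\ge\bigl(\tfrac12-o(1)\bigr)\max\{m,p\}\log_2(1/\epsilon).
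\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For fixed $m$, $p$, and $\Lambda$, Protocol~\ref{pro:controller} has $S=O(\log(1/\epsilon))$ and transmits at most $(64m+40p+o(1))\log_2(1/\epsilon)$ bits per step.
In this regime the optimal communication is therefore $\Theta((m+p)\log(1/\epsilon))$, and perfect privacy costs only a constant factor over outsourcing with no privacy.

\section{Variants of the Protocol}
\label{sec:variants}

\subsection{Nearly Linear Client}

The only superlinear task of the client is the product $W=UV$, and a larger $J$ allows fast rectangular matrix multiplication.
Lotti and Romani~\cite{LR} proved that the exponent $\omega(1,1,k)$ of multiplying an $a\times a$ matrix by an $a\times a^k$ matrix satisfies $\omega(1,1,k)-k\to1$ as $k\to\infty$.
This gives the following asymptotic improvement.

\begin{corollary}
\label{cor:fast}
Fix $\nu>0$, and suppose in Theorem~\ref{thm:main} that $q$ exceeds a suitable constant depending only on $\nu$.
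There is $J=d^{O(1)}$ for which (i)--(iii) remain true and the client performs $O(d^{1+\nu})$ operations per step with $d^{O(1)}$ words of storage.
The storage of the parties and the offline traffic become $O(NJd)$ words.
Here the implied constants may depend on $\nu$.
\end{corollary}

\subsection{Deterministic Rounding}

A standard secure comparison turns Protocol~\ref{pro:trunc} into an exact floor.
The additional rounds take place after the shares of the current input have been sent to the client.

\begin{corollary}
\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:main}, with $O(m\ell)$ additional transmitted bits and client bit operations and $\ceil{\log_2\ell}+1$ additional rounds per step, (i) and (ii) hold and the trajectory $(\hat x_p,\hat y,\hat u)$ is a deterministic function of the instance.
Consequently, if the instance is random and independent of the coins, each party's view is independent of the instance and the trajectory taken together.
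\end{corollary}

\subsection{Exponentially Decaying Error}

Without disturbances, the zooming technique of quantized control~\cite{BL}, used for encrypted control in~\cite{Kishida}, gives convergence with a fixed word length.
The rescaling is assumed to be performed on the real signals at the sensor and the actuator.

\begin{corollary}
\label{cor:zoom}
Let $w=0$, and let $\vartheta<1$ be a public number exceeding the spectral radius of $\Phi$.
Apply Theorem~\ref{thm:main} to the instance in which $A_p$, $B_p$, $A$, and $B$ are divided by $\vartheta$, with a bound $\Lambda$ valid for that instance.
Let the client multiply the measurement by $\vartheta^{-t}$ before encoding, and the decoded input by $\vartheta^t$.
Then (ii)--(v) hold, and $\norm{u(t)-\hat u(t)}\le\epsilon\vartheta^t$ for all $t\ge0$.
\end{corollary}

The three corollaries are proved in Appendix~\ref{app:variants}.

\section{Numerical Examples}
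\label{sec:examples}

The figures in this section are evaluations of formulas, not measurements of an implementation.

Adding the counts in~\cite{TT} over all links gives $10(n+m)(n+p)+5n+2d$ words per step for the basic protocol, and $10(n+m)p+15n+2d$ for the normal form.
Table~\ref{tab:counts} compares them with Theorem~\ref{thm:main}.
The second row has the dimensions of the four-tank example in~\cite{TT}.
The first row shows that our word count can be larger for a very small controller.

\begin{table}[t]
\centering
\caption{Words transmitted per step on all links}
\label{tab:counts}
\begin{tabular}{lrrr}
\toprule
$(n,m,p)$&\cite{TT}, basic&\cite{TT}, normal form&Theorem~\ref{thm:main}\\
\midrule
$(1,1,1)$&49&39&52\\
$(4,2,2)$&388&188&104\\
$(20,2,2)$&4\,948&748&104\\
$(100,5,5)$&110\,770&6\,770&260\\
\bottomrule
\end{tabular}
\end{table}

To illustrate the word length, take \eqref{eq:example} with $|x_p(0)|\le2$, $x_0=0$, $w=0$, and $\epsilon=2^{-10}$.
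Here $\Phi^2=0$ and $\sigma=4$.
The gain $L=1$ gives $F=0$, $H_0=[0\ \ {-3/2}]$, and $H_1=[-9/4\ \ 0]$.
Lemma~\ref{lem:accuracy} applies with $N=2$, $K=16$, $M=10$, $h=15/4$, and $\ell=21$, so a prime of at most $49$ bits suffices.
For $x_p(0)=2$ and $\lambda=80$, the conditions of \cite[Lemma~2 and Theorem~1]{TT} ask for more than $117$ bits.

\section{Conclusion}

Two semi-honest, non-colluding servers can run any stabilizing linear controller forever, to any accuracy and with perfect privacy.
Given a public bound on the loop, the online communication and the load on the client do not depend on the controller order.
For clients with small memory, the communication is optimal up to a constant factor at high precision.

It remains to reduce the dependence of the setup and the server storage on $\Lambda$.
Time-varying and nonlinear controllers are also outside the present method, which relies on a fixed convolution kernel.

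\appendices

\section{Proof of Proposition~\ref{prop:leak}}
\label{app:leak}

We recall the relevant facts from~\cite{TT}.
Let $\mu(t)$ be the integer submitted to truncation at time $t$.
Party $P_1$ learns $\mu(t)+r''(t)$, where $r''(t)$ is fresh and uniform on a fixed finite interval $I$ of integers.
By \cite[Lemma~2]{TT} and its proof, no wrap-around occurs and the plant state is bounded.
If $\mu(t)=0$, the last line of \cite[Protocol~2]{TT} returns exactly zero as the next controller state.

For $x_p(0)=0$, induction gives $\mu(t)=0$ for all $t$.
Every value learned by $P_1$ in a truncation then lies in $I$.

For $x_p(0)=\sqrt2$, all applied inputs are rational, so the plant state is irrational and hence nonzero at all times.
If $\mu(t)$ vanished for all large $t$, so would the controller state and the input.
The plant state would then grow like $(3/2)^t$, contradicting boundedness.
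Thus $\mu(t)\ne0$ infinitely often.
At each such time, conditionally on the past, $\mu(t)+r''(t)\notin I$ with probability at least $1/|I|$.
The probability of remaining in $I$ at the first $j$ such times is at most $(1-1/|I|)^j$, which tends to zero.

The event that some truncation reveals a value outside $I$ therefore has probability zero in the first run and one in the second.

\section{Proof of Lemma~\ref{lem:gain}}
\label{app:gain}

Consider the dual system $\xi(t+1)=A^\top\xi(t)+C^\top a(t)$ with cost $\sum_{t\ge0}(\norm{\xi(t)}^2+\norm{a(t)}^2)$.
Given $\xi_0\in\R^n$, define
\[
\begin{bmatrix}\psi(t)\\\xi(t)\end{bmatrix}\coloneqq(\Phi^\top)^t\begin{bmatrix}0\\\xi_0\end{bmatrix}.
\]
The second block row of $\Phi^\top$ gives $\xi(t+1)=A^\top\xi(t)+C^\top B_p^\top\psi(t)$.
Hence $\xi$ is the trajectory of the dual system for the input $a(t)=B_p^\top\psi(t)$.
Its cost is at most
\[
\Lambda^2\sum_{t\ge0}\norm{\Phi^t}^2\norm{\xi_0}^2\le\Lambda^2\sigma^2\norm{\xi_0}^2\le\Lambda^4\norm{\xi_0}^2.
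\]

Since the cost can be made finite from every initial state, the dual system is stabilizable.
By the linear-quadratic regulator theorem~\cite{AM}, the optimal cost is a quadratic form $\xi_0^\top P\xi_0$, it is attained by the feedback $a=-L^\top\xi$ with $L=APC^\top(I+CPC^\top)^{-1}$, and
\[
P=I+LL^\top+FPF^\top.
\]
It follows that $I\preceq P\preceq\Lambda^4I$ and $LL^\top\preceq\Lambda^4I$.
Moreover, $FPF^\top\preceq P-I\preceq(1-\Lambda^{-4})P$.
Iterating this inequality yields
\[
F^t(F^t)^\top\preceq F^tP(F^t)^\top\preceq(1-\Lambda^{-4})^t\Lambda^4I\preceq\theta^{2t}\Lambda^4I.
\]

\section{Proof of Lemma~\ref{lem:trunc}}
\label{app:trunc}

The integer $\rep{c}_\iota-v$ is congruent to $\rho$ modulo $q$.
If $\iota=0$, it lies in $(-q/2,q/2)$.
If $\iota=1$, then $\rep{c}_1\in(q/4,3q/4)$, so it lies in $(0,q)$.
In both cases it equals $\rep{\rho}_\iota$, and thus $v=\rep{c}_\iota-\rep{\rho}_\iota$ over the integers.
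The output $\floor{\rep{c}_\iota/2^\ell}-\floor{\rep{\rho}_\iota/2^\ell}$ differs from $v/2^\ell$ by a difference of two fractional parts, which has absolute value less than one.

\section{Proof of Lemma~\ref{lem:mask}}
\label{app:mask}

The columns of $\bar H(\zeta)R_\zeta$ are the values $s_b(\zeta)$ for $kJ\le b<(k+1)J$.
Each $s_b$ has degree at most $2N-2$, and the points $1,\dots,2N$ are distinct in $\Z_q$.
Interpolation therefore recovers $s_b$.
Evaluation and interpolation are public linear maps, so they can be applied to shares.
Furthermore,
\[
\sum_{t\ge0}s(t)X^t=\bar H(X)\sum_{b\ge0}X^{bN}r_b(X)=\sum_{b\ge0}X^{bN}s_b(X).
\]
For $0\le j<N$, only $s_b$ and $s_{b-1}$ contribute to the coefficient of $X^{bN+j}$.
This justifies the last line of the protocol.

In one step, and for each of two points, the client deals at most one row of $U$, one column of $V$, and one column of $W$.
These contain $2d+m$ entries, and the parties open at most $2d$ entries.
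The client draws the two matrices $U$ at the start of a period and keeps them until its end.
Columns of $V$ are drawn when needed, and each column of $W$ is one matrix--vector product.
The stated costs follow.

\section{Proof of Lemma~\ref{lem:accuracy}}
\label{app:accuracy}

Conditions \eqref{eq:condl} and \eqref{eq:condq} imply $q>2N$ and $2^{-\ell}\sqrt d\le1$.
By Lemma~\ref{lem:mask} and \eqref{eq:online}, equation \eqref{eq:recursion} holds in $\Z_q$ at all times.

Define $\delta(t)\coloneqq\hat u(t)-C\hat x(t)-D\hat y(t)$.
Substitution in \eqref{eq:observer} gives $\hat x(t+1)=A\hat x(t)+B\hat y(t)+L\delta(t)$.
The deviation $\eta\coloneqq[\hat x_p^\top\ \hat x^\top]^\top-\chi$ therefore satisfies
\begin{equation}
\begin{aligned}
\eta(t+1)&=\Phi\eta(t)+E\delta(t),\quad\eta(0)=0,\\
\hat u(t)-u(t)&=\Upsilon\eta(t)+\delta(t),\\
\hat y(t)-y(t)&=[C_p\ \ 0]\eta(t).
\end{aligned}
\label{eq:deviation}
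\end{equation}
We prove by induction on $t$ that
\begin{enumerate}
\item[(a)] $\norm{\delta(t)}\le\epsilon/K$ and $\norm{\hat u(t)-u(t)}\le\epsilon$;
\item[(b)] $\bar u(t)$ has an integer representative, again denoted by $\bar u(t)$, with $\norm{2^{-\ell}\bar u(t)-\hat u(t)}_\infty<2^{-\ell}$.
\end{enumerate}

Assume both statements at all times before $t$.
For $0\le\tau\le t$, \eqref{eq:deviation} gives $\norm{\eta(\tau)}\le\sigma\norm{E}\epsilon/K$.
By the choice of $K$,
\[
\norm{\hat y(\tau)-y(\tau)}+\norm{\hat u(\tau-1)-u(\tau-1)}\le\epsilon\le1,
\]
and so $\norm{z(\tau)}\le M-1$.
By (b) and the definition of $\bar y$, the integer vectors $\bar z(\tau)$ satisfy
\[
\norm{2^{-\ell}\bar z(\tau)-z(\tau)}\le2^{-\ell}\sqrt d,\qquad\norm{2^{-\ell}\bar z(\tau)}\le M.
\]

Let $v^\circ$ be the expression for $v(t)$ in \eqref{eq:recursion}, evaluated over the integers.
Put $u^\circ\coloneqq2^{-2\ell}v^\circ$ and $\delta^\circ\coloneqq u^\circ-C\hat x(t)-D\hat y(t)$.
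By \eqref{eq:convolution},
\begin{align*}
\delta^\circ={}&\bigl(2^{-2\ell}\bar g(t)-g(t)\bigr)-\sum_{j\ge N}H_jz(t-j)\\
&+\sum_{j<N}(2^{-\ell}\bar H_j-H_j)\,2^{-\ell}\bar z(t-j)\\
&+\sum_{j<N}H_j\bigl(2^{-\ell}\bar z(t-j)-z(t-j)\bigr).
\end{align*}
The first term has norm at most $2^{-\ell}d/2$ if $t<N$, and it equals $-g(t)$ otherwise.
Also, $\norm{2^{-\ell}\bar H_j-H_j}\le2^{-\ell}\sqrt{md}/2\le2^{-\ell}d/2$.
Using \eqref{eq:condN} and then \eqref{eq:condl}, we obtain
\[
\norm{\delta^\circ}\le\frac{\epsilon}{2K}+2^{-\ell}d\Bigl(\frac12+\frac{NM}{2}+h\Bigr)\le\frac{\epsilon}{K}.
\]
Since $u^\circ-u(t)=\Upsilon\eta(t)+\delta^\circ$, it follows that $\norm{u^\circ-u(t)}\le\epsilon$ and $\norm{u^\circ}\le M$.
By \eqref{eq:condq}, $\norm{v^\circ}_\infty\le2^{2\ell}M<q/4$.
Hence $\rep{v(t)}_0=v^\circ$, so that $\hat u(t)=u^\circ$ and $\delta(t)=\delta^\circ$.
This proves (a), and Lemma~\ref{lem:trunc} gives (b).

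\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Accuracy.}
We verify the hypotheses of Lemma~\ref{lem:accuracy}, using $\Lambda\ge2$ to absorb constants.
Assumption~\ref{asm:bound} and Lemma~\ref{lem:gain} give
\[
\norm{\Upsilon}+\norm{C_p}\le2\Lambda^2,\quad\norm{E}\le2\Lambda^2,\quad\sup_t\norm{\chi(t)}\le2\Lambda^2.
\]
Thus $K=\Lambda^8$ and $M=\Lambda^7$ are admissible in \eqref{eq:constants}.
Next, $\norm{G}$ and $\norm{H_0}$ are at most $\Lambda+\Lambda^3\le\Lambda^4$, and
\[
\norm{H_j}\le\Lambda^8\theta^{j-1}\quad(j\ge1),\qquad\norm{g(t)}\le\Lambda^4\theta^t.
\]
Since $1/(1-\theta)\le1+2\Lambda^4\le\Lambda^6$, we may take $h=\Lambda^{15}$.
The left-hand side of \eqref{eq:condN} is at most
\[
\Lambda^{21}\theta^{N-1}+\Lambda^4\theta^N\le\Lambda^{22}\theta^{N-1}\le\epsilon\Lambda^{-9}\le\frac{\epsilon}{2K}.
\]
Condition \eqref{eq:condl} follows from $2Kd(NM+h)\le\Lambda^{25}dN$, and \eqref{eq:condq} holds by the choice of $q$.
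This proves (i).

\emph{Privacy.}
Fix an instance and a party $P_i$.
In dealing a value, either share may be regarded as the fresh uniform one, because both conventions give the same distribution.
We regard the share of $P_i$ as fresh.
Similarly, we may draw $\share{r(t)}_i$ and $r(t)$ independently and define the other share as their difference.
Let $\Omega$ consist of all shares dealt to $P_i$ and all $\share{r(t)}_i$.
The run is then a function of four independent families of independent uniform words:
\[
\Omega,\qquad(\rho(t))_{t\ge0},\qquad(r(t))_{t\ge0},\qquad\text{all pairs }(U,V).
\]

The masks $r$ and the triples cancel exactly in \eqref{eq:recursion}.
The value $\bar u(t)$ is a function of $v(t)$ and $\rho(t)$, and $\hat u(t)$ is a function of $v(t)$.
By induction, $\bar z(t)$ and $v(t)$ depend only on the instance and on $\rho(0),\dots,\rho(t-1)$.

Condition on $\Omega$, and consider the three kinds of opened values in the following order.
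\begin{enumerate}
\item Given $\rho(0),\dots,\rho(t-1)$, the vectors $c(0),\dots,c(t-1)$ are fixed and $c(t)=v(t)+\rho(t)$ is uniform.
Hence the $c(t)$ are independent and uniform.
\item Given the entire family $\rho$, all $c(t)$ and $\bar z(t)$ are fixed.
The vectors $e(t)=\bar z(t)-r(t)$ are then independent and uniform.
\item Given the families $\rho$ and $r$, all $c(t)$, $e(t)$, and $R_\zeta$ are fixed.
The matrices $U'=\bar H(\zeta)-U$ and $V'=R_\zeta-V$, over all points and epochs, are then independent and uniform.
\end{enumerate}
Thus $\Omega$ and the opened values together form a family of independent uniform words, whatever the instance.

Every local variable of $P_i$ is computed from this family by a rule that depends only on public parameters.
The message that $P_i$ receives in an opening is the opened value minus its own share, and its messages from the client belong to $\Omega$.
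The entire view is therefore a fixed function of independent uniform words.
This proves (ii).

\emph{Communication and client.}
In one step, the client sends each party $p$ words for $\bar y(t)$, $3m$ words for truncation, and at most $4d+2m$ words for mask generation.
Each party sends $m$ words to the client and at most $d+m+4d$ words to the other party.
The total is at most $2(p+7m+9d)=32m+20p$.
One round opens $e(t)$ together with the scheduled parts of $U'$ and $V'$, and a second round opens $c(t)$.
The word length follows from \eqref{eq:parameters}, because $\log N=O(\log\Lambda+\log\log(4/\epsilon))$.
Apart from the work counted in Lemma~\ref{lem:mask}, the client performs $O(d)$ operations per step.
This proves (iii) and (iv).

\emph{Parties.}
Over $\Z_q$, polynomials of degree $O(N)$ can be multiplied in $O(N\log^2N)$ operations, and evaluated at or interpolated from $O(N)$ distinct points in $O(N\log^3N)$ operations \cite[Chs.~8 and~10]{GG}.
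An epoch of $NJ$ steps requires $O(dJ)$ such evaluations and interpolations, and $2N$ uses of \eqref{eq:beaver} at $O(mdJ)$ operations each.
This amounts to $O(d\log^3N+md)$ per step.

The sum in \eqref{eq:online} is computed by dyadic online multiplication~\cite{FS}.
The lag $j=0$ is handled directly.
For the lags $2^a\le j<2^{a+1}$, the party multiplies that segment of its kernel share by each aligned block of $2^a$ values of $e$ as soon as the block is complete.
The first output affected by the product is needed one step later.
Each of the $O(\log N)$ segments costs $O(md\log^2N)$ per step, amortized.

Finally, a party stores the kernel and its evaluations, $\bar g$, and data belonging to a bounded number of epochs.
This is $O(Nmd+NJd)$ words, and the offline traffic obeys the same bound.
Setting $J=m$ proves (v).

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use the rectangle method of communication complexity~\cite{KN}.
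Take $A_p=0$, $B_p=0$, $C_p=I_p$, and $\chi(0)=0$.
Then $\hat y(t)=y(t)=w(t-1)$ for $t\ge1$.
For $\Theta=(\Theta_1,\dots,\Theta_k)$ with $\Theta_j\in\R^{m\times p}$, consider the controller with state blocks $x_1,\dots,x_k\in\R^p$ given by
\begin{gather*}
x_1(t+1)=y(t),\qquad x_{j+1}(t+1)=x_j(t)/2,\\
u(t)=\sum_{j=1}^k2^{j-1}\Theta_jx_j(t)=\sum_{j=1}^k\Theta_jy(t-j).
\end{gather*}
Here $\Phi$ is a block shift with weights $1,\frac12,\dots,\frac12$.
Thus $\norm{\Phi^t}\le2^{1-t}$ for $t\ge1$, and $\sigma\le3$.

Put $\Delta_1\coloneqq2^{-k}/(Q\sqrt{mpk})$ and $\Delta_2\coloneqq1/(Q\sqrt p)$.
Let the entries of $\Theta$ range over $\Delta_1\{0,\dots,Q-1\}$.
Fix any $t_0\ge1$.
Let the entries of $Y\coloneqq(y(t_0+k-1),\dots,y(t_0))\in\R^{kp}$ range over $\Delta_2\{0,\dots,Q-1\}$, and let $y$ vanish at all other times.
Then $\norm{C}\le1$ and $\norm{w(t)}\le1$, so Assumption~\ref{asm:bound} holds.
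Every entry of $u(t)$ is a multiple of $\Delta_1\Delta_2>2\epsilon$.
Consequently, an input $\hat u(t)$ satisfying \eqref{eq:error} determines $u(t)$.

There are finitely many pairs $(\Theta,Y)$, so we can fix all coins in such a way that the protocol is accurate for each of them.
Define the \emph{record} of a run as the memory of the client at the start of step $t_0$, followed by its transcript with the servers in steps $t_0,\dots,t_0+k$.
There are at most $2^{S+(k+1)\beta}$ records.
At the start of step $t_0$, the states of the client and the servers depend only on $\Theta$.
Afterwards, each bit sent by the client is determined by $Y$ and the record so far, and each bit sent to it is determined by $\Theta$ and the record so far.
The pairs with a given record therefore form a product set $\mathcal A\times\mathcal B$.
Moreover, the record and $Y$ determine $u(t_0),\dots,u(t_0+k)$.

First fix $Y$ so that its only nonzero entry is the first entry of $y(t_0)$, equal to $\Delta_2$.
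Then $u(t_0+j)$ is $\Delta_2$ times the first column of $\Theta_j$, for $1\le j\le k$.
Different choices of these columns must give different records, so there are at least $Q^{km}$ records.

Next let only the first rows of the $\Theta_j$ be nonzero, and identify $\Theta$ with a vector in $\R^{kp}$.
The first entry of $u(t_0+k)$ is the inner product $\Theta\cdot Y$.
For a fixed record, we thus have $(\Theta-\Theta')\cdot Y=0$ for all $\Theta,\Theta'\in\mathcal A$ and $Y\in\mathcal B$.
If the affine hull of $\mathcal A$ has dimension $a$, then $\mathcal B$ lies in a subspace of dimension $kp-a$.
An affine subspace of dimension $a$ projects injectively onto some $a$ coordinates, so it contains at most $Q^a$ points of a grid with $Q$ values per coordinate.
Hence $|\mathcal A||\mathcal B|\le Q^{kp}$.
Since there are $Q^{2kp}$ pairs, there are at least $Q^{kp}$ records.
The two counts prove \eqref{eq:lower}.

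For the last assertion, let $\ell_\epsilon\coloneqq\log_2(1/\epsilon)$ and $k\coloneqq\ceil{\sqrt{S+\ell_\epsilon}}$.
Then $k\to\infty$, while $k=o(\ell_\epsilon)$ and $S/k=o(\ell_\epsilon)$.
The largest admissible $Q$ satisfies $\log_2Q=(\frac12-o(1))\ell_\epsilon$.
Dividing \eqref{eq:lower} by $k+1$ completes the proof.

\section{Proofs of Corollaries~\ref{cor:fast}--\ref{cor:zoom}}
\label{app:variants}

\emph{Corollary~\ref{cor:fast}.}
By the theorem of Lotti and Romani over the rationals, there are integers $b\ge a\ge2$, depending only on $\nu$, and a bilinear algorithm that multiplies an $a\times a$ matrix by an $a\times b$ matrix with at most $a^{1+\nu}b$ products.
It is valid in $\Z_q$ once $q$ exceeds the denominators of its finitely many coefficients.
The total cost $T_j$ of $j$ recursive levels satisfies
\[
T_j\le a^{1+\nu}b\,T_{j-1}+O((ab)^j),
\]
so $T_j=O((a^{1+\nu}b)^j)$.
Choose the least $j$ with $a^j\ge d$, and set $J=b^j$.
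Then $m\le J=d^{O(1)}$.
After padding with zeros, a triple costs $O(d^{1+\nu}J)$ operations.
The client computes the two triples of the next period during the $J$ steps of the current one, the first two being prepared offline.
The messages have the same distribution and schedule as in Section~\ref{sec:mask}, and the proofs of (i)--(iii) hold for every $J\ge m$.
The bounds on the parties' storage and the offline traffic were derived for general $J$ in Appendix~\ref{app:main}.

\emph{Corollary~\ref{cor:exact}.}
In Protocol~\ref{pro:trunc}, let $c_*,\rho_*\in[0,2^\ell)$ be the remainders of $\rep{c}_\iota$ and $\rep{\rho}_\iota$ modulo $2^\ell$.
Let $f=1$ if $\rho_*>c_*$, and $f=0$ otherwise.
For $|v|<q/4$, Appendix~\ref{app:trunc} gives
\[
\floor{v/2^\ell}=\floor{\rep{c}_\iota/2^\ell}-\rho_\iota-f.
\]
It therefore suffices to compute $\share{f}$.

The client deals over $\Z_2$ the bits of both candidates for $\rho_*$ and $2(\ell-1)$ scalar triples.
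It also deals one uniform bit $\pi$ over both $\Z_2$ and $\Z_q$, as in~\cite{RW}.
For an interval of bit positions, let $\mathsf{gt}$ and $\mathsf{eq}$ indicate that the corresponding part of $\rho_*$ is greater than, or equal to, that of $c_*$.
For a single position, both are affine in the shared bit, because $c_*$ is public.
A high and a low interval are merged by
\[
\mathsf{gt}=\mathsf{gt}_{\rm hi}\oplus\mathsf{eq}_{\rm hi}\mathsf{gt}_{\rm lo},\qquad
\mathsf{eq}=\mathsf{eq}_{\rm hi}\mathsf{eq}_{\rm lo}.
\]
A balanced tree yields a sharing of $f$ over $\Z_2$ with $2(\ell-1)$ products in $\ceil{\log_2\ell}$ rounds.
The parties then open $f\oplus\pi$.
Over $\Z_q$, they take $\share{f}=\share{\pi}$ if it is zero, and $\share{f}=1-\share{\pi}$ otherwise.

The exact floor satisfies the conclusion of Lemma~\ref{lem:trunc}, so the accuracy proof is unchanged.
That proof also shows that $\norm{\rep{v(t)}_0}_\infty<q/4$ at all times.
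Hence the floor is always computed correctly, and the trajectory is deterministic.
Each additional opened bit is the sum of its own fresh uniform bit and a wire value that depends only on the instance and $\rho$.
In the privacy proof, we add the newly dealt shares to $\Omega$ and treat these opened bits as a fourth kind, after the other three.
They are independent and uniform under that conditioning, so (ii) persists.
The last assertion follows because the trajectory is a function of the instance.

\emph{Corollary~\ref{cor:zoom}.}
When $w=0$, the signals $\vartheta^{-t}\chi(t)$, $\vartheta^{-t}y(t)$, and $\vartheta^{-t}u(t)$ form the nominal trajectory of the scaled instance, whose closed-loop matrix is $\Phi/\vartheta$.
With the stated rescaling, the protocol interacts with exactly the scaled plant.
Theorem~\ref{thm:main} gives $\vartheta^{-t}\norm{u(t)-\hat u(t)}\le\epsilon$, together with (ii)--(v).

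\end{document}
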